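# OPTIMAL EVALUATION BOUNDS FOR MIXED VARIATIONAL INEQUALITIES AND HIERARCHICAL FIXED POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of a monotone operator $G$ are needed to solve a mixed variational inequality together with a hierarchical fixed point problem for nonexpansive mappings $T$ and $S$. The space is an infinite-dimensional separable Hilbert space, the convex term is Lipschitz on its bounded domain, and $G$ has a known modulus of continuity $\omega$. Let $N_\omega(\varepsilon)$ be the order of the cost of reaching dual gap $\varepsilon$ in the mixed variational inequality alone. Require in addition a residual at most $\tau$ for $T$ and a hierarchical dual gap at most $\delta$. For small tolerances the cost then has order $N_\omega(\varepsilon\sigma)$, where $\sigma=\max\{\varepsilon,\min\{\tau,\delta\}\}$. If $S$ fixes a common solution, $\delta$ is replaced by $\sqrt\delta$. The lower bound holds for randomized methods, even when $T$ and $S$ are affine and known in advance, and a deterministic resolvent method attains it. For Hölder exponent $\nu$ and equal tolerances, the cost rises from $\varepsilon^{-2/(1+\nu)}$ to $\varepsilon^{-4/(1+\nu)}$.

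**Keywords.** Mixed variational inequalities; hierarchical fixed point; resolvent operator; modulus of continuity; lower complexity bounds.

## 1. Introduction

Let $H$ be a real Hilbert space, $\psi:H\to\mathbb R\cup\{+\infty\}$ a proper convex lower semicontinuous function, and $G:H\to H$ an operator. The mixed variational inequality asks for $x\in H$ such that

$$\langle Gx,y-x\rangle+\psi(y)-\psi(x)\ge0,\qquad\forall y\in H.\tag{1.1}$$

Its solution set is written $MVI(G,\psi)$. Let $T,S:H\to H$ be nonexpansive, and let $F(T)$ be the fixed point set of $T$. The hierarchical fixed point problem of Moudafi and Maingé [8] asks for $x\in F(T)$ such that

$$\langle (I-S)x,y-x\rangle\ge0,\qquad\forall y\in F(T).\tag{1.2}$$

Its solution set is written $\Lambda$.

Bnouhachem [1] proposed an inertial resolvent method for a common solution of (1.1) and (1.2), with $G$ monotone and uniformly continuous. The convergence theorem of [1] gives no rate, and its condition (C2) requires that $S$ fix a common solution. We ask how fast any method can be, and how much this condition helps. Both questions are studied through the problem

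$$\text{find }x\in\Gamma:=MVI(G,\psi)\cap F(T)\text{ such that }\langle (I-S)x,y-x\rangle\ge0,\quad\forall y\in\Gamma.\tag{1.3}$$

Whenever (1.1) and (1.2) have common solutions, these are exactly the solutions of (1.3); see Remark 3.1.

For a single variational inequality, the extragradient method [7] reaches dual gap $\varepsilon$ in $O(\varepsilon^{-1})$ evaluations if $G$ is Lipschitz [9], and in $O(\varepsilon^{-2/(1+\nu)})$ evaluations if $G$ is $\nu$-Hölder [15]. Classical lower bounds for the bounded and Lipschitz cases can be found in [10, 11].

For two levels the known rates are slower. Kaushik and Yousefian [6] minimize a convex function over the solutions of a monotone variational inequality with a bounded operator. After $k$ steps they obtain inner and outer errors $O(k^{-a})$ and $O(k^{-b})$ with $a+b=\frac12$. For monotone Lipschitz operators at both levels, Samadi and Yousefian [13] obtain $a+b=1$, and the same exponents appear in the recent work [5]; see [4] for a stochastic setting. By contrast, when both levels are convex minimization problems, Zhang, Chen, Xu and Zhang [17] show that two levels cost no more than the harder one, up to logarithms. We know of no published lower bound that explains this difference.

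We show that the slowdown is unavoidable. Let $G$ have modulus $\omega$, and put $N_\omega(\lambda)=\ell^{-2}$, where $\ell\omega(\ell)=\lambda$. We work in infinite dimension, with small tolerances, under the boundedness conditions (A1)–(A3) of Section 3. Problem (1.1) alone then costs of the order of $N_\omega(\varepsilon)$ evaluations of $G$, whereas (1.3) costs of the order of

$$N_\omega\big(\varepsilon\cdot\max\{\varepsilon,\min\{\tau,\delta\}\}\big).$$

Here $\varepsilon$ bounds the dual gap of (1.1), $\tau$ bounds $\|x-Tx\|$, and $\delta$ bounds the dual gap of $I-S$ over $\Gamma$. Condition (C2) of [1] replaces $\delta$ by $\sqrt\delta$. All constants are absolute, and there are no logarithmic factors.

In particular, the simultaneous rates $k^{-1/4}$ of [6] and $k^{-1/2}$ of [13] are optimal among dimension-free rates. On the other hand, for Lipschitz $G$, $T=I$ and an outer operator of the form $I-S$, our method attains the pair $(k^{-1/2},k^{-1})$, which lies beyond the line $a+b=1$.

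The method combines the extragradient estimate of [9, 15], Polyak's switching between feasibility and optimality steps [12], and Fejér steps in the spirit of [14]. The lower bound reveals one direction per evaluation, as in [10], and uses dead zones against randomization, as in [16, 3]. The new ingredient is the operator (4.3), whose slowly revealed part controls a small shift of the solution.

## 2. Preliminaries

We first fix the notion of modulus and collect the inequalities used later.

**Definition 2.1.** A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)/t$ is nonincreasing and $\omega(1)=1$. For $\lambda>0$, let $\ell_\omega(\lambda)$ be the unique solution of $\ell\omega(\ell)=\lambda$, and put $N_\omega(\lambda)=\ell_\omega(\lambda)^{-2}$.

Every nonzero concave modulus of continuity is a multiple of such a function. For $\omega(t)=t^\nu$ with $0\le\nu\le1$, we have $N_\omega(\lambda)=\lambda^{-2/(1+\nu)}$. The definition gives

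$$\omega(\ell)\min\{1,t/\ell\}\le\omega(t)\le\omega(\ell)\max\{1,t/\ell\},\qquad t,\ell>0.\tag{2.1}$$

In particular, $\omega(t)\ge\min\{1,t\}$. Consequently,

$$N_\omega(\lambda)\ge\lambda^{-1}\quad(\lambda\le1),\qquad C^{-2}N_\omega(\lambda)\le N_\omega(C\lambda)\le N_\omega(\lambda)\quad(C\ge1).\tag{2.2}$$

**Lemma 2.1.** [2] *For $\gamma>0$, the resolvent $J_{\gamma\psi}=(I+\gamma\partial\psi)^{-1}$ is nonexpansive, and $z=J_{\gamma\psi}(a)$ if and only if*
$$\langle z-a,y-z\rangle+\gamma\psi(y)-\gamma\psi(z)\ge0,\qquad\forall y\in H.$$

The next facts are standard, and we include their proofs.

**Lemma 2.2.** *Let $U:H\to H$ be nonexpansive and $V=I-U$. For all $x,x',y\in H$:*

(a) $\langle Vx-Vy,x-y\rangle\ge\frac12\|Vx-Vy\|^2$;

(b) $\langle Vx-Vy,x'-y\rangle\ge\frac18\|Vx'-Vy\|^2-2\|x-x'\|^2$;

(c) *if $\bar x=\sum_j\pi_jx_j$ is a convex combination of points of the closed unit ball and $\sum_j\pi_j\|Vx_j\|^2\le\xi^2$ with $0\le\xi\le1$, then $\|V\bar x\|^2\le5\xi$.*

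*Proof.* Part (a) follows by expanding $\|Ux-Uy\|^2\le\|x-y\|^2$.

For (b), put $g=\|Vx-Vy\|$ and $d=\|x-x'\|$. The left side is at least $\frac12g^2-gd\ge\frac14g^2-d^2$. It remains to use $\|Vx'-Vy\|^2\le(g+2d)^2\le2g^2+8d^2$.

For (c), we have
$$\sum_j\pi_j\|x_j-U\bar x\|^2=\sum_j\pi_j\|x_j-\bar x\|^2+\|V\bar x\|^2.$$
Since $\|x_j-U\bar x\|\le\|Vx_j\|+\|x_j-\bar x\|$ and $\|x_j-\bar x\|\le2$, it follows that $\|V\bar x\|^2\le\xi^2+4\xi$. □

## 3. The Proposed Method and Some Properties

From now on $H$ is separable and infinite-dimensional. We write $A=I-T$ and $B=I-S$, and impose the following conditions.

**(A1)** The domain $D$ of $\psi$ is a closed convex subset of the closed unit ball, and $\psi$ is convex and $1$-Lipschitz on $D$.

**(A2)** $G$ is continuous and monotone. Moreover, $\|Gx\|\le1$ on $D$, and $\|Gx-Gy\|\le\omega(\|x-y\|)$ for distinct $x,y\in D$.

**(A3)** $T$ and $S$ are nonexpansive, $\|Bx\|\le2$ on $D$, and $\Gamma\ne\emptyset$.

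These problems form the *general class*. Those with $\Gamma\cap F(S)\neq\emptyset$ form the *consistent class*.

**Remark 3.1.** Since $F(S)\cap F(T)\subset\Lambda\subset F(T)$, consistency is exactly condition (C2) of [1], namely $F(S)\cap MVI(G,\psi)\cap\Lambda\ne\emptyset$.

More generally, suppose that $x^*\in MVI(G,\psi)\cap\Lambda$. Then $x^*$ solves (1.3). If $x$ also solves (1.3), adding the two inequalities and using Lemma 2.2(a) gives $Bx=Bx^*$ and $\langle Bx^*,x-x^*\rangle=0$. Hence $x\in\Lambda$, and the solution set of (1.3) is $MVI(G,\psi)\cap\Lambda$.

We measure errors by the usual dual gaps
$$\Phi(x)=\sup_{y\in D}\{\langle Gy,x-y\rangle+\psi(x)-\psi(y)\},\qquad\Theta(x)=\sup_{y\in\Gamma}\langle By,x-y\rangle.$$
Both are convex and $2$-Lipschitz on $D$. The gap $\Theta$ may be negative outside $\Gamma$.

**Definition 3.1.** An *$(\varepsilon,\tau,\delta)$-solution* is a point $x\in D$ such that
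$$\Phi(x)\le\varepsilon,\qquad\|x-Tx\|\le\tau,\qquad\Theta(x)\le\delta.$$

By Minty's lemma, the $(0,0,0)$-solutions are the solutions of (1.3). For $\varepsilon,\tau,\delta\in(0,1]$, put

$$\sigma=\begin{cases}\max\{\varepsilon,\min\{\tau,\delta\}\}&\text{for the general class},\\ \max\{\varepsilon,\min\{\tau,\sqrt\delta\}\}&\text{for the consistent class}.\end{cases}\tag{3.1}$$

Each round of the following method first tests whether the current point is near an approximate solution of (1.1). It uses $T$ and $S$ only if the test succeeds.

**Algorithm 3.1.**

**Step 0.** Choose $w\in D$, start an empty list, and set
$$r=\frac{\sigma}{32},\quad\lambda=\frac{\varepsilon r}{32},\quad\ell=\ell_\omega(\lambda),\quad\gamma=\frac{\ell}{2\omega(\ell)},\quad K=\Big\lfloor\frac{r^2}{\ell^2}\Big\rfloor,\quad m=\Big\lfloor\frac{32}{r^2}\Big\rfloor+1,$$
$$\eta=\frac\delta4,\qquad\chi=\frac{16000}{\tau^4},\qquad\beta_0=\frac1{4(1+\chi)}.$$
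If it is known that $T=I$, use $\chi=0$ instead.

**Step 1.** Put $a_0=w$. For $i=1,\dots,K$, compute
$$z_i=J_{\gamma\psi}(a_{i-1}-\gamma Ga_{i-1}),\qquad a_i=J_{\gamma\psi}(a_{i-1}-\gamma Gz_i).\tag{3.2}$$
As soon as $\|a_i-w\|>r$, the test *fails*: replace $w$ by $(w+a_i)/2$ and go to Step 3. If this never happens, the test *succeeds*: put $\hat z=K^{-1}\sum_{i=1}^Kz_i$ and go to Step 2.

**Step 2.** Put $x=w$ and repeat the following operations.

- Write $x(\beta)=P_D\big(x-\beta(Bx+\chi Ax)\big)$.
- Take $\beta=\beta_0$ if $\|x(\beta_0)-x\|\le4r$. Otherwise take $\beta\in(0,\beta_0)$ with $2r<\|x(\beta)-x\|\le4r$.
- Replace $x$ by $x(\beta)$, and append $(\beta,x,\hat z)$ to the list.

Leave this loop when $\|x-w\|>r$ or when the weights $\beta$ of the whole list sum to at least $4/\eta$. Then replace $w$ by $(w+x)/2$.

**Step 3.** This completes a round. If fewer than $m$ rounds are complete and the weights sum to less than $4/\eta$, go to Step 1. Otherwise, denote the entries of the list by $(\beta_j,x_j,\hat z_j)$, $j\ge1$, put $\pi_j=\beta_j/\sum_{i\ge1}\beta_i$, and form
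$$\bar x=\sum_j\pi_jx_j,\qquad\bar z=\sum_j\pi_j\hat z_j.$$
Return $\bar x$ if $\sigma=\varepsilon$, and $\bar z$ otherwise.

**Remark 3.2.** By (2.2), $\ell^2\le\lambda\le r^2$. Thus $K\ge1$ and
$$r^2/2\le K\ell^2\le r^2.\tag{3.3}$$
The shortened step in Step 2 exists by continuity, and bisection finds it without further evaluations of $T$ or $S$. A shortened step always ends the round.

**Lemma 3.1.** *Let $\ell>0$ be arbitrary, $\gamma=\ell/(2\omega(\ell))$ and $a_0\in D$. For every $y\in D$, the points (3.2) satisfy*
$$2\gamma\big[\langle Gz_i,z_i-y\rangle+\psi(z_i)-\psi(y)\big]\le\|a_{i-1}-y\|^2-\|a_i-y\|^2+\ell^2/4.\tag{3.4}$$

*Proof.* Put $t=\|a_{i-1}-z_i\|$. By (2.1),
$$\gamma\|Ga_{i-1}-Gz_i\|\le\tfrac12\max\{\ell,t\}.\tag{3.5}$$
Apply Lemma 2.1 to $z_i$ with test point $a_i$, and to $a_i$ with test point $y$. Adding the results bounds the left side of (3.4) by
$$\|a_{i-1}-y\|^2-\|a_i-y\|^2-t^2-\|a_i-z_i\|^2+2\gamma\langle Ga_{i-1}-Gz_i,a_i-z_i\rangle.$$
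The last three terms sum to at most $-t^2+\frac14\max\{\ell,t\}^2\le\ell^2/4$. □

**Lemma 3.2.** *If the test in Step 1 fails, the new point $w^+$ satisfies*
$$\|w^+-y\|^2\le\|w-y\|^2-r^2/8,\qquad\forall y\in\Gamma.\tag{3.6}$$
*If it succeeds, then $\|\hat z-w\|\le3r$ and $\Phi(\hat z)\le\varepsilon/2$.*

*Proof.* Suppose that the test fails at index $i$. For $y\in\Gamma$, the bracket in (3.4) is nonnegative by monotonicity. Hence $\|a_i-y\|^2\le\|w-y\|^2+r^2/4$ by (3.3). Now (3.6) follows from
$$\|w^+-y\|^2=\tfrac12\|w-y\|^2+\tfrac12\|a_i-y\|^2-\tfrac14\|a_i-w\|^2.$$

Suppose that the test succeeds, and let $t=\|a_{i-1}-z_i\|$. Nonexpansiveness of the resolvent and (3.5) give $\|a_i-z_i\|\le\frac12\max\{\ell,t\}$. Thus $t\le2r+\frac12\max\{\ell,t\}$, so that $\max\{\ell,t\}\le4r$. It follows that $\|z_i-w\|\le3r$ for every $i$, and hence $\|\hat z-w\|\le3r$.

For $y\in D$ we have $\|w-y\|^2-\|a_K-y\|^2\le4r$. Also $2\gamma K=K\ell^2/\lambda\ge r^2/(2\lambda)$. Summing (3.4) and using monotonicity and convexity, we obtain
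$$\Phi(\hat z)\le\frac{4r+r^2/4}{2\gamma K}\le\frac{10\lambda}{r}\le\frac\varepsilon2.\qquad\square$$

For $x\in D$ and $y\in\Gamma$, define
$$E(x,y)=\langle By,x-y\rangle+\tfrac18\|Bx-By\|^2+\tfrac\chi8\|Ax\|^2.$$

**Lemma 3.3.** *When Algorithm 3.1 stops, its list is nonempty, $\|x_j-\hat z_j\|\le8r$ for every $j$, and*
$$\sum_j\pi_jE(x_j,y)\le\eta,\qquad\forall y\in\Gamma.\tag{3.7}$$

*Proof.* A recorded point lies within $5r$ of the starting point of its round. Lemma 3.2 therefore gives the distance bound.

Fix $y\in\Gamma$ and consider a step $x'=x(\beta)$ of length $d$. The projection inequality gives
$$2\beta\langle Bx+\chi Ax,x'-y\rangle\le\|x-y\|^2-\|x'-y\|^2-d^2.$$
Since $Ay=0$, Lemma 2.2(b) bounds the inner product from below by $E(x',y)-2(1+\chi)d^2$. As $4\beta(1+\chi)\le1$, we get
$$2\beta E(x',y)\le\|x-y\|^2-\|x'-y\|^2.$$
Sum this over one execution of Step 2, with last point $x$, and pass to the midpoint. This yields
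$$\|w^+-y\|^2\le\|w-y\|^2-\sum_{j\text{ in this round}}\beta_jE(x_j,y)-\tfrac14\|x-w\|^2.\tag{3.8}$$

Adding (3.6) and (3.8) over all rounds gives $\sum_j\beta_jE(x_j,y)\le4$. This proves (3.7) if the weights sum to at least $4/\eta$.

Otherwise $m$ rounds were completed, and every execution of Step 2 ended with $\|x-w\|>r$. The same summation then gives
$$\sum_j\beta_jE(x_j,y)\le4-mr^2/8<0.$$
So the list is nonempty, and (3.7) holds again. □

## 4. Complexity Analysis

A *method* knows $\psi$, $\omega$, the tolerances and the class. It evaluates $G$, $T$ and $S$ at finitely many adaptively chosen points of $H$, and then returns a point. Its decisions are arbitrary measurable functions of a random seed and of the answers received. All other computation is free. It *solves* a class if, on every problem of the class, it returns an $(\varepsilon,\tau,\delta)$-solution with probability at least $\frac12$.

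Evaluations are counted in the worst case. We write $X\asymp Y$ when $X/Y$ lies between two positive absolute constants.

**Theorem 4.1.** *Let $\omega$ be a modulus and $\varepsilon,\tau,\delta\in(0,1]$. Consider the general or the consistent class, and suppose that the corresponding number $\sigma$ in (3.1) is at most $2^{-17}$. Then the least number $\mathcal N$ of evaluations of $G$ with which the class can be solved satisfies*
$$\mathcal N\asymp N_\omega(\varepsilon\sigma).$$
*Algorithm 3.1 attains the upper bound, using $O(\delta^{-1}\tau^{-4}+\sigma^{-2})$ evaluations of $T$ and $S$. The lower bound holds even if $\psi$ is the indicator function of a half-ball and $T,S$ are affine mappings known in advance.*

The lower bound needs a construction and four lemmas. Fix $0<\ell\le\frac1{20}$, and put
$$n=\lfloor(8\ell)^{-2}\rfloor,\qquad\theta=\frac{\ell}{2n+1}.$$
Then
$$n-1\ge\ell^{-2}/100.\tag{4.1}$$

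Let $\mathcal S$ be the probability simplex of $\mathbb R^{n+1}$, and define $(Qv)_i=2\ell(v_1+\dots+v_i)$. For all $v\in\mathbb R^{n+1}$,
$$\langle Qv,v\rangle=\ell\|v\|^2+\ell\Big(\sum_iv_i\Big)^2.$$
Thus $Q$ is strongly monotone. For each $c\in\mathbb R^{n+1}$ there is therefore a unique $v=v(c)\in\mathcal S$ with
$$\langle Qv-c,v'-v\rangle\ge0,\qquad\forall v'\in\mathcal S.\tag{4.2}$$
Equivalently, $v$ is supported on indices that maximize the *score* $c_i-(Qv)_i$.

**Lemma 4.1.** *The mapping $c\mapsto v(c)$ has the following properties.*

(a) $\langle v(c)-v(c'),c-c'\rangle\ge\ell\|v(c)-v(c')\|^2$, *and* $\|v(c)-v(c')\|\le2\min\{1,\|c-c'\|/\ell\}$.

(b) *If $k<j$ and $v_j(c)>0$, then $c_j-c_k\ge2\ell v_j(c)$.*

(c) *Suppose that $c$ and $c'$ agree in their first $k$ coordinates, and all later coordinates of both are at most $c_k$. Then $v(c)=v(c')$, and $v_j(c)=0$ for $j>k$.*

(d) *If $v_i(c)>0$, then $c_i\ge c_{n+1}-2\ell$.*

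*Proof.* For (a), add the inequalities (4.2) for $c$ and $c'$, and use that $\mathcal S$ has diameter at most $2$.

For (b), comparing scores gives $c_j-c_k\ge(Qv)_j-(Qv)_k\ge2\ell v_j$.

In (c), part (b) shows that $v=v(c)$ is supported on the first $k$ indices. For this $v$, the first $k$ scores are the same for $c$ and $c'$, and no later score exceeds the $k$th. So $v$ also solves (4.2) for $c'$.

For (d), compare the scores of $i$ and $n+1$, using $0\le(Qv)_j\le2\ell$. □

Fix an orthonormal sequence $u,u',f_1,f_2,\dots$ in $H$. In all lower bounds, $\psi$ is the indicator function of
$$D=\{x:\|x\|\le1,\ \langle x,u'\rangle\ge0\}.$$
Let $e_1,\dots,e_{n+1}$ be distinct members of $\{f_j\}$, to be chosen later, and write
$$p_i(x)=\langle x,e_i\rangle\quad(i\le n),\qquad q(x)=\langle x,u\rangle,\qquad s(x)=\langle x,e_{n+1}\rangle.$$
Take $M>0$, $\kappa\ge0$ and $0\le\rho\le\frac1{12}$ with $\kappa\rho^2\le4M\ell$. Define
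$$c_i(x)=p_i(x)-2i\theta\quad(i\le n),\qquad c_{n+1}(x)=-\ell,\qquad h(x)=v_{n+1}(c(x)),$$
$$\zeta(t)=\operatorname{sign}(t)\max\{|t|-\theta,0\},\qquad b(x)=\zeta\big(s(x)+\rho h(x)\big),$$
and
$$Wx=M\sum_{i=1}^nv_i(c(x))\,e_i+\kappa\big(q(x)-\rho h(x)+2b(x)\big)u+\kappa b(x)\,e_{n+1}.\tag{4.3}$$

The function $h$ acts as a switch. While $h=b=0$, the evaluations suggest that solutions have $q=0$. At the zero found below, $h=1$ and $q=\rho$.

**Lemma 4.2.** *The operator $W$ is monotone on $H$, and*
$$\|Wx-Wy\|\le2(M+4\kappa\rho)\min\{1,\|x-y\|/\ell\}+4\kappa\|x-y\|.\tag{4.4}$$
*Put $x^*=-4\ell\sum_{i\le n}e_i+\rho u-\rho e_{n+1}$. For $0\le t\le\frac12$, the point $x^*+tu'$ belongs to $D$ and is a zero of $W$.*

*Proof.* Write $\Delta$ for the difference of the values at $x$ and $y$, and put $\tilde q=q-\rho h$ and $\tilde s=s+\rho h$. Since $\zeta$ is nondecreasing and $1$-Lipschitz, $\Delta b\,\Delta\tilde s\ge(\Delta b)^2$. Hence
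$$\begin{aligned}(\Delta\tilde q+2\Delta b)\Delta q+\Delta b\,\Delta s&=(\Delta\tilde q+2\Delta b)\Delta\tilde q+\Delta b\,\Delta\tilde s+\rho\,\Delta h\,(\Delta\tilde q+\Delta b)\\&\ge(\Delta\tilde q+\Delta b)^2+\rho\,\Delta h\,(\Delta\tilde q+\Delta b)\\&\ge-\tfrac14\rho^2(\Delta h)^2.\end{aligned}$$
As $c_{n+1}$ is constant, Lemma 4.1(a) gives
$$\sum_{i\le n}\Delta v_i\,\Delta p_i=\langle\Delta v,\Delta c\rangle\ge\ell(\Delta h)^2.$$
Therefore $\langle Wx-Wy,x-y\rangle\ge(M\ell-\kappa\rho^2/4)(\Delta h)^2\ge0$.

Next, $\|\Delta W\|\le M\|\Delta v\|+\kappa(|\Delta\tilde q|+3|\Delta b|)$. Both $|\Delta\tilde q|$ and $|\Delta b|$ are at most $\|x-y\|+\rho\|\Delta v\|$. So (4.4) follows from Lemma 4.1(a).

At $x^*+tu'$ we have $c_i<-3\ell$ for $i\le n$. Lemma 4.1(d) gives $v_i=0$ for these $i$. Thus $h=1$, $b=0$ and $W=0$. Finally,
$$\|x^*+tu'\|^2=16\ell^2n+2\rho^2+t^2<1.\qquad\square$$

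Call a point $x$ *uninformed* if $|p_n(x)|\le\theta$ and $|s(x)|\le\theta$.

**Lemma 4.3.** *Consider a method that evaluates $W$ at most $n-1$ times, all other data being fixed independently of $e_1,\dots,e_{n+1}$. For every $\alpha>0$, these vectors can be chosen so that its output is uninformed with probability at least $1-\alpha$.*

*Proof.* For $k\le n$, let $P_k$ be the orthogonal projection onto $\operatorname{span}\{e_1,\dots,e_k\}$, and put
$$W_kx=M\sum_{i\le k}v_i(c(P_kx))\,e_i+\kappa q(x)u.$$
This continuous operator does not depend on $e_{k+1},\dots,e_{n+1}$. We claim that
$$|\langle x,e_j\rangle|\le\theta\ \text{ for all }k\le j\le n+1\quad\Longrightarrow\quad Wx=W_kx.\tag{4.5}$$
Indeed, $c_k(x)\ge-(2k+1)\theta$, while all later coordinates of $c(x)$ and of $c(P_kx)$ are at most $-(2k+1)\theta$. By Lemma 4.1(c), the two vectors $v$ coincide and vanish after index $k$. In particular $h(x)=0$, and then $b(x)=0$. This proves (4.5).

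We may assume that the method makes exactly $n-1$ queries $X_1,\dots,X_{n-1}$ and returns $X_n$. We simulate it, answering its $k$th query by $W_kX_k$.

Once $e_1,\dots,e_{k-1}$ are fixed, the random vectors $X_1,\dots,X_k$ are defined. By Bessel's inequality, $\langle X_i,f_j\rangle\to0$ as $j\to\infty$ for every value of the seed, and hence in probability. We can therefore choose an unused $f_j$ as $e_k$, independently of the seed, so that
$$\mathbb P\Big(\max_{i\le k}|\langle X_i,e_k\rangle|>\theta\Big)\le\frac{\alpha}{n+1}.$$
After doing this for $k=1,\dots,n$, choose $e_{n+1}$ in the same way against $X_1,\dots,X_n$.

With probability at least $1-\alpha$, we have $|\langle X_i,e_j\rangle|\le\theta$ whenever $i\le j$. On this event, (4.5) and induction show that the simulation coincides with the run on $W$, and $X_n$ is uninformed. □

**Lemma 4.4.** *Let $x\in D$ be uninformed, and put $g(x)=\sup_{y\in D}\langle Wy,x-y\rangle$. Then*
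$$g(x)\ge\frac\kappa2\big(q(x)-2\theta\big)-3M\ell.\tag{4.6}$$
*If $\kappa=0$, then also $g(x)\ge M\ell/6$.*

*Proof.* By Lemma 4.1(d), for every $y\in H$ and $i\le n$,
$$v_i(c(y))>0\quad\Longrightarrow\quad p_i(y)\ge-3\ell.\tag{4.7}$$
Take
$$y=\tfrac12\sum_{i\le n}p_i(x)e_i-\tfrac12u+\big(\tfrac12+\theta\big)e_{n+1}.$$
This point lies in $D$, since $\|y\|^2\le\frac12+(\frac12+\theta)^2<1$. We have $c_n(y)\ge-\ell=c_{n+1}(y)$, so Lemma 4.1(b) gives $h(y)=0$. Thus $b(y)=\frac12$, and the components of $Wy$ along $u$ and $e_{n+1}$ both equal $\kappa/2$. Consequently,
$$\langle Wy,x-y\rangle=M\sum_{i\le n}v_i(c(y))p_i(y)+\frac\kappa2\big(q(x)+s(x)-\theta\big).$$
Now (4.6) follows from (4.7).

If $\kappa=0$, take instead $y=(3x+x^*)/4\in D$. Then $c_n(y)\ge-2\ell$, so $h(y)\le\frac12$ by Lemma 4.1(b). Since $x-y=(y-x^*)/3$, (4.7) gives
$$\langle Wy,x-y\rangle=\frac M3\sum_{i\le n}v_i(c(y))\big(p_i(y)+4\ell\big)\ge\frac{M\ell}3\big(1-h(y)\big)\ge\frac{M\ell}6.\qquad\square$$

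*Proof of Theorem 4.1.* **Lower bound.** Set
$$\rho=2^{13}\sigma,\qquad\kappa=\frac{16\varepsilon}{\rho},\qquad\ell=\ell_\omega(32\varepsilon\rho),\qquad M=\frac{\omega(\ell)}8,$$
and take $G=W$. Then $\rho\le\frac1{16}$, $\kappa\le2^{-9}$ and $M\ell=4\varepsilon\rho=\kappa\rho^2/4$. Since $\ell\le1$,
$$\omega(\ell)^2\ge\ell\omega(\ell)=32\varepsilon\rho\ge2^{18}\varepsilon^2.$$
Thus $\omega(\ell)\ge512\varepsilon$. This gives $\ell\le\rho/16<\frac1{20}$ and $4\kappa\rho\le M$. In particular, the parameters are admissible for the construction.

For distinct $x,y\in D$, the distance $t=\|x-y\|$ is at most $2$, so $t\le2\omega(t)$. By (4.4) and (2.1),
$$\|Gx-Gy\|\le\tfrac12\omega(\ell)\min\{1,t/\ell\}+8\kappa\omega(t)\le\omega(t).$$
Also $\|Gx\|\le M+4\kappa(1+\rho)\le1$ on $D$. Hence (A2) holds.

Let $x\in D$ be uninformed with $\Phi(x)\le\varepsilon$. Since $3M\ell=12\varepsilon\rho\le\varepsilon$, inequality (4.6) yields
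$$q(x)\le2\theta+\frac{4\varepsilon}\kappa\le\frac\rho8+\frac\rho4<\frac\rho2.\tag{4.8}$$

We now give three choices of $T$ and $S$. None depends on the vectors $e_i$. Each satisfies (A3), with $x^*\in\Gamma$.

(I) Let $T$ be the projection onto the hyperplane $\{q=\rho\}$, and let $S=I$. The problem is consistent, and (4.8) gives $\|x-Tx\|>\rho/2>\sigma$.

(II) Let $T=I$ and $Sy=y+u$. Then $\Theta(x)\ge\langle-u,x-x^*\rangle=\rho-q(x)>\sigma$.

(III) Let $T=I$, and let $S$ be the projection onto the hyperplane $\{\varphi=0\}$, where $\varphi(y)=\rho+\langle y,u'\rangle-q(y)$. The problem is consistent because $\varphi(x^*)=0$. Here $By=\frac12\varphi(y)(u'-u)$. The point $y=x^*+\frac\rho4u'$ lies in $\Gamma$ and has $\varphi(y)=\rho/4$. Since $\langle x,u'\rangle\ge0$, (4.8) gives $\varphi(x)>\rho/2$. Therefore
$$\Theta(x)\ge\tfrac12\varphi(y)\big(\varphi(x)-\varphi(y)\big)>\rho^2/32>\sigma^2.$$

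For the general class, use (I) if $\tau<\delta$, and (II) otherwise. For the consistent class, use (I) if $\tau<\sqrt\delta$, and (III) otherwise. In each case, (3.1) shows that no uninformed point is an $(\varepsilon,\tau,\delta)$-solution.

By Lemma 4.3, a method with at most $n-1$ evaluations of $G$ has arbitrarily small success probability on suitable problems of the class. By (4.1) and (2.2),
$$\mathcal N>n-1\ge\tfrac1{100}N_\omega(2^{18}\varepsilon\sigma)\ge\tfrac1{100}\,2^{-36}N_\omega(\varepsilon\sigma).$$

**Upper bound.** We return to an arbitrary problem of the class and to the notation of Algorithm 3.1. The number of evaluations of $G$ is at most
$$2Km\le66\ell^{-2}=66N_\omega(\varepsilon\sigma/1024)=O(N_\omega(\varepsilon\sigma)).$$
By Remark 3.2, the number of evaluations of each of $T$ and $S$ is at most
$$16(1+\chi)/\eta+1+m.\tag{4.9}$$

Lemmas 3.2 and 3.3 give
$$\Phi(\bar z)\le\varepsilon/2,\qquad\|\bar x-\bar z\|\le8r=\sigma/4,\qquad\Theta(\bar x)\le\eta=\delta/4.$$
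We also have $\|A\bar x\|\le\tau/2$. This is trivial if $T=I$. Otherwise, (3.7) and the bound $\langle By,x_j-y\rangle\ge-4$ give
$$\sum_j\pi_j\|Ax_j\|^2\le40/\chi=(\tau^2/20)^2,$$
and Lemma 2.2(c) applies.

If $\sigma=\varepsilon$, then $\Phi(\bar x)\le\Phi(\bar z)+\sigma/2\le\varepsilon$. So $\bar x$ is an $(\varepsilon,\tau,\delta)$-solution.

If $\sigma>\varepsilon$, then $\sigma\le\tau$, and $\|A\bar z\|\le\tau/2+\sigma/2\le\tau$. It remains to bound $\Theta(\bar z)$. In the general class $\sigma\le\delta$, so $\Theta(\bar z)\le\delta/4+\sigma/2\le\delta$.

In the consistent class $\sigma^2\le\delta$. Choose $y^*\in\Gamma\cap F(S)$ and put $R=\sigma/4$. For $y\in\Gamma$, the inequality $Rt\le t^2/8+2R^2$ gives
$$\begin{aligned}\langle By,\hat z_j-y\rangle&\le\langle By,x_j-y\rangle+R\|By-Bx_j\|+R\|Bx_j\|\\&\le E(x_j,y)+E(x_j,y^*)+4R^2.\end{aligned}$$
Averaging and using (3.7) twice, we obtain $\Theta(\bar z)\le2\eta+\sigma^2/4\le\delta$. □

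The next theorem counts all evaluations when $T=I$, and identifies $N_\omega$ as the cost of (1.1) alone.

**Theorem 4.2.** *Let $\omega$ be a modulus and $\varepsilon,\delta\in(0,1]$.*

(a) *Restrict either class to $T=I$, take $\tau=1$, and suppose that $\sigma\le2^{-17}$. The least total number of evaluations of $G$ and $S$ with which this class can be solved is*
$$\asymp N_\omega(\varepsilon\sigma)+\delta^{-1}.$$

(b) *Under (A1) and (A2), for $\varepsilon\le2^{-17}$, the least number of evaluations of $G$ that guarantees $\Phi(x)\le\varepsilon$ with probability at least $\frac12$ is $\asymp N_\omega(\varepsilon)$.*

*Proof.* (a) With $\chi=0$, the bound (4.9) is $O(\delta^{-1}+\sigma^{-2})$. By (2.2), $\sigma^{-2}\le N_\omega(\varepsilon\sigma)$. This proves the upper bound. The choices (II) and (III) have $T=I$, so they give a lower bound of order $N_\omega(\varepsilon\sigma)$.

It remains to prove a lower bound of order $\delta^{-1}$. Since $N_\omega(\varepsilon\sigma)\ge1$, we may assume that $\delta\le1/2800$. Take
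$$\kappa=\rho=0,\qquad M=\ell=\sqrt{7\delta},\qquad G=0,\qquad S=I-W.$$
Lemma 4.1(a) gives $\langle Wx-Wy,x-y\rangle\ge\|Wx-Wy\|^2$, so $S$ is nonexpansive. Moreover, $\|Wx\|\le\ell$, $Sx^*=x^*$ and $\Gamma=D$. The problem is therefore consistent. By Lemma 4.4, every uninformed $x\in D$ has $\Theta(x)\ge7\delta/6$. Lemma 4.3 and (4.1) show that more than $1/(700\delta)$ evaluations of $S$ are needed.

(b) Take $\ell=\ell_\omega(\varepsilon/5)$ and perform $K=\lceil\ell^{-2}\rceil$ steps (3.2) with $\gamma=\ell/(2\omega(\ell))$. By (3.4), the mean of the points $z_i$ has gap at most
$$\frac{4+K\ell^2/4}{2\gamma K}\le5\ell\omega(\ell)=\varepsilon.$$
For the lower bound, take $G=W$ with $\kappa=\rho=0$, $\ell=\ell_\omega(13\varepsilon)$ and $M=\omega(\ell)/2$. Then $\ell\le\frac1{20}$, and (A2) follows from (4.4) and (2.1). Every uninformed point of $D$ has gap at least $13\varepsilon/12$. Lemma 4.3, (4.1) and (2.2) complete the proof. □

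**Remark 4.1.** For deterministic methods, the lower bounds already hold in dimension $2n+3$. In Lemma 4.3, choose each $e_k$ orthogonal to $u$, $u'$, the earlier vectors $e_i$ and the points $X_i$ already produced.

**Remark 4.2.** In (II), one may replace $T$ by the projection onto $\{q\le\rho\}$. Then $x^*\in MVI(G,\psi)\cap\Lambda$, and the argument is unchanged. So the lower bound for the general class persists when (1.1) and (1.2) are known to have a common solution.

## 5. Examples

We now specialize the theorems. All tolerances are assumed small enough for them to apply.

**Example 5.1.** For $\omega(t)=t^\nu$, the optimal numbers of evaluations of $G$ have the orders in Table 1.

Table 1: Optimal orders under (A1)–(A3)

| Problem | $0\le\nu\le1$ | $\nu=1$ | $\nu=0$ |
|---|---|---|---|
| (1.1) alone | $\varepsilon^{-2/(1+\nu)}$ | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ |
| General, $T=I$, $\delta\ge\varepsilon$ | $(\varepsilon\delta)^{-2/(1+\nu)}$ | $(\varepsilon\delta)^{-1}$ | $(\varepsilon\delta)^{-2}$ |
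| Consistent, $T=I$, $\delta\ge\varepsilon^2$ | $(\varepsilon\sqrt\delta)^{-2/(1+\nu)}$ | $\varepsilon^{-1}\delta^{-1/2}$ | $\varepsilon^{-2}\delta^{-1}$ |
| Either class, $\varepsilon=\tau=\delta$ | $\varepsilon^{-4/(1+\nu)}$ | $\varepsilon^{-2}$ | $\varepsilon^{-4}$ |

The choice (I) already gives the last row. Thus the cost is squared if the output must satisfy, to accuracy $\varepsilon$, one known linear equation that an exact solution satisfies.

**Example 5.2.** Let $\omega(t)=t^\nu$, $T=I$ and $a,b>0$. Call $(a,b)$ *attainable* if there is a constant $C$ with the following property: for every large $k$, some method solves the class with $k$ evaluations of $G$ and $S$ in total, for $\varepsilon=Ck^{-a}$ and $\delta=Ck^{-b}$.

Substituting these tolerances in Theorem 4.2(a), and taking $C$ large for sufficiency, shows that $(a,b)$ is attainable if and only if $b\le1$ and
$$a+\min\{a,b\}\le\frac{1+\nu}2\quad\text{(general class)},$$
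$$a+\min\{a,b/2\}\le\frac{1+\nu}2\quad\text{(consistent class)}.$$

In (II), the outer operator is the gradient of a linear function. That lower bound therefore also covers convex outer objectives and monotone Lipschitz outer operators. Hence the relation $a+b=1$ of [13] is optimal for $a>\frac12$, and the relation $a+b=\frac12$ of [6] is optimal for $a>\frac14$. The smaller of the two exponents can never exceed $\frac12$ and $\frac14$, respectively. For $\nu=1$ and outer operator $I-S$, Algorithm 3.1 attains $(a,b)=(\frac12,1)$.

**Example 5.3.** The operator (4.3) is Lipschitz on $H$ and depends on finitely many coordinates. It is therefore uniformly continuous and maps weakly convergent sequences to norm convergent ones. So the problem (I) satisfies conditions (C1) and (C2) of [1].

The method of [1] evaluates $G$ twice per iteration. Fix any choice of its inertial, viscosity and step size parameters. In the worst case over operators with modulus $\omega$ on $D$, it needs at least a constant multiple of
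$$N_\omega(\varepsilon\max\{\varepsilon,\tau\})$$
iterations to produce a point of $D$ with $\Phi(x)\le\varepsilon$ and $\|x-Tx\|\le\tau$.

## 6. Conclusions

Under (A1)–(A3), in infinite dimension and for small tolerances, problem (1.3) requires as many evaluations of $G$ as (1.1) alone at accuracy $\varepsilon\sigma$, up to absolute constants. This holds for every modulus, and randomization does not improve it. Assuming that $S$ fixes a common solution replaces the hierarchical tolerance by its square root.

The results concern dual gaps and the residual of $T$, and give no bound on the distance to the solution set. The matching method needs to know $\omega$ and the tolerances. When $T\ne I$, we do not claim that its number of evaluations of $T$ and $S$ is optimal.
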